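# Velocity-free Attitude Control under White Noise: Power-law Spin and the Optimal Exponential Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** The velocity-free attitude controller of Tayebi, Roberts and Benallegue feeds inertial vector measurements directly into the torque, and its stability proof assumes no noise. We ask how rare fast spins can be made when white noise corrupts the measurements and the torque. Under that controller, the long-run probability that the angular speed exceeds $x$ is at least a power of $x$, provided the noise reaching the body is nondegenerate. The same holds for every controller of the same form with bounded coefficients. When both noises are present, no velocity-free controller has a tail lighter than exponential, whatever its memory or torque authority, although a gyroscope gives a Gaussian tail. We attain an exponential tail, for every known inertia matrix and any two non-collinear vectors, by adding a supervisor to the original controller. The supervisor needs upper bounds on the noise levels, and its torque is not bounded a priori.

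## I. Introduction

Attitude control without gyroscopes usually relies on passivity: an auxiliary system driven by the attitude supplies the missing damping [2]. Tayebi, Roberts and Benallegue [1] showed that the auxiliary system and the torque can both be driven by raw vector measurements. Their design has since been extended to linear auxiliary filters [3], to hybrid feedback with global asymptotic stability [4], and to networks of rigid bodies [5]. These guarantees are deterministic. Stochastic analyses exist for attitude filters that use a gyroscope [6] and for bodies with momentum-dependent dissipation [7]. To our knowledge, the tail of the angular velocity in a velocity-free loop has not been determined.

Sensitivity to noise is one reason given in [1] for avoiding static attitude reconstruction. It is therefore natural to ask how well the direct design confines the angular velocity under noise, and how much better any design can do. We show that the direct design has at best a power-law tail if the noise reaching the body is nondegenerate (Theorem 1). With both measurement and torque noise, no velocity-free controller beats an exponential tail (Theorem 2). An exponential tail is attainable if the inertia and bounds on the noise are known and large torques are allowed (Theorem 3).

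The construction never tries to follow the fast oscillation of the measurements. It first increases the spin about a principal axis, which makes the motion regular. It then reads the angular momentum from the slow precession caused by a known torque.

Several tools are borrowed. Theorem 1 uses a Lamperti-type drift criterion [8] with averaging correctors. Heavy tails caused by damping that weakens at high energy are known in other models [9], [10]. Lemma 2 is a version of the principle that divergence-free drifts cannot increase concentration [11]. The link between measurement reliability and state tails is familiar from control over noisy channels [12]. The supervisor follows the zooming idea of [13] and is analyzed by a random-time drift argument, as in [14]. Precession and nutation of spinning bodies are classical [15].

## II. Equations of motion and measurement model

Let $R\in SO(3)$ be the attitude, $\omega$ the body angular velocity and $J$ the symmetric positive definite inertia matrix. We write $S(a)b=a\times b$, and $|\cdot|$ is the Euclidean norm. The angular momentum is $m=J\omega$ in the body frame and $H=Rm$ in the inertial frame. The known constant vectors $r_1,\dots,r_n$ appear in the body frame as $b_i=R^Tr_i$. The model is

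$$dR=RS(\omega)\,dt,\qquad dm=m\times\omega\,dt+du+\nu\,dB,\qquad dy_i=b_i\,dt+\sigma\,dW_i. \tag{1}$$

Here $B,W_1,\dots,W_n$ are independent standard Brownian motions in $\mathbb R^3$, $u$ is the time integral of the control torque, and the initial state is deterministic. When $u$ is a semimartingale,

$$dH=R\,(du+\nu\,dB),\qquad |H|=|m|. \tag{2}$$

The controller in Theorem 1 of [1] is linear in the measurements, so it is well defined under white noise. It reads

$$du=\sum_i h_i\times dy_i, \tag{3}$$

where, with gains $\gamma_i,\rho_i>0$ and $\hat b_i=\hat R^Tr_i$,

$$h_i=\gamma_i\hat b_i+\rho_ir_i,\qquad d\hat R=-\hat RS(\circ\, dZ),\qquad dZ=\sum_i\gamma_i\hat b_i\times dy_i. \tag{4}$$

The symbol $\circ$ denotes the Stratonovich differential. The integrals defining $u$ and $Z$ are the same in the Itô and Stratonovich senses, because the coefficient of $dW_i$ in $d\hat b_i$ is the symmetric matrix $-\sigma\gamma_iS(\hat b_i)^2$.

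The letters $c,C$ denote positive constants that may change from line to line. We often use the following standard fact: a continuous real martingale $N$, started at zero and with quadratic variation at most $V$, satisfies

$$\mathbb P(\sup|N|\ge s)\le 2e^{-s^2/(2V)}. \tag{5}$$

## III. Problem Statement

**Assumption 1.** The vectors $r_1$ and $r_2$ are not collinear.

This assumption is in force throughout.

**Definition 1.** A controller is *velocity-free* if $u$ is a continuous process, defined for all $t\geq 0$ and adapted to the completed filtration of $y_1,\dots,y_n$.

The definition places no restriction on memory, torque or knowledge of the model. Our objective is to find the fastest possible decay in $x$ of $\mathbb P(|\omega(t)|>x)$ for large $t$. We also use the time average

$$F_T(x)=\frac1T\int_0^T\mathbb P(|\omega(t)|>x)\,dt .$$

Only Lemma 1 and Theorem 1 use the next assumption.

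**Assumption 2.** The control has the form (3), in the Itô sense. The $h_i$ are Itô processes, bounded together with their drifts $f_i$ and their diffusion coefficients. For some $\eta>0$, the diffusion matrix of $m$ satisfies

$$\Sigma:=\nu^2I-\sigma^2\sum_iS(h_i)^2\ \ge\ \eta I.$$

The controller (3)–(4) satisfies Assumption 2 for all gains if $\nu>0$. It also does so if $\sigma>0$ and $\rho_i=\theta\gamma_i$ with $\theta\ne1$, as in the simulations of [1]. Indeed, $h_i=\gamma_i(\hat R^T+\theta I)r_i$ in that case, so $h_1$ and $h_2$ are never collinear, and $SO(3)$ is compact.

## IV. Main results

### A. Preliminary results

**Lemma 1.** *Let Assumption 2 hold. Let $U=\frac12\omega^TJ\omega+\chi\ge1$, where $\chi$ is a bounded Itô process with bounded diffusion coefficient, and suppose that the drift $A$ of $U$ is bounded. Put $D=\omega^T\Sigma\omega/\omega^TJ\omega$, and let $p\ge0$ and $\epsilon>0$.*

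*i) If $A+\frac p2D\ge\epsilon$ for all large $|\omega|$, then $\liminf_{T\to\infty} F_T(x)\ge cx^{-p}$ for $x\ge1$. If moreover $p=0$, then $F_T(x)\to1$ for every $x$.*

*ii) If $A+\frac p2D\le-\epsilon$ for all large $|\omega|$, then $\limsup_{T\to\infty} F_T(x)\le Cx^{-p}$.*

*Proof.* Let $k=p/2$. Write $\langle\cdot\rangle$ for the expected time average over $[0,T]$, identifying events with their indicators. The drift of a bounded Itô process with bounded coefficients has average $o(1)$ as $T\to\infty$.

The quadratic variation of $U$ has rate $2U\tilde D$, where $\tilde D\ge0$ is bounded and $\tilde D-D\to0$ uniformly as $|\omega|\to\infty$. Hence $\phi(U)$ has drift $\phi'A+\phi''U\tilde D$.

For i), choose $u_0$ such that $A+k\tilde D\ge\epsilon/2$ when $U\ge u_0$. Let $\psi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $N\ge2u_0$, the choice $\phi'(U)=U^k(1-\psi(U/u_0))\psi(U/N)$ gives

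$$\langle 2u_0\le U\le N\rangle\le CN^k\langle N<U\le2N\rangle+o(1).$$

Choose $M$ such that $|m|\ge M$ implies $U\ge2u_0$. For large $\lambda$, the drift of $e^{\lambda m_1}\psi(|m|/M)$ is at least a positive constant on $|m|\le M$. It is bounded, and it vanishes on $|m|\ge2M$. Thus

$$\langle|m|\le M\rangle\le C\langle M<|m|\le2M\rangle+o(1).$$

Combining the two estimates, for all large $N$,

$$\langle U\le N\rangle\le CN^k\langle N<U\le2N\rangle+o(1). \tag{6}$$

Therefore $\liminf\langle U>N\rangle\ge(1+CN^k)^{-1}$. This is the first claim, since $U$ is comparable to $1+|\omega|^2$. If $k=0$, summing (6) over $N,2N,\dots,2^{l-1}N$ gives $\limsup\langle U\le N\rangle\le C/l$ for every $l$.

For ii), the drift of $U^{k+1}$ is at most $C-cU^k$. Localization gives $\limsup\langle U^k\rangle\le C$, and Markov's inequality concludes. ∎

**Lemma 2.** *If $\nu>0$ and $u$ is a deterministic continuous function, then*

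$$\mathbb P(|m(T)|\ge x)\ge e^{-x^2/(2\nu^2T)}.$$

*Proof.* Let $g_s$ be the density of $\nu B(s)$, and let $E^\star$ be the centered ball with the same volume as $E$. Call a law *$s$-spread* if it gives every Borel set $E$ mass at most $\int_{E^\star}g_s$. Volume-preserving diffeomorphisms preserve this property.

Riesz's inequality [16, Theorem 3.7] states that $\int f_1(f_2*f_3)$ does not decrease when three nonnegative functions are replaced by their symmetric decreasing rearrangements. If the density $f$ is $s$-spread and $f^\star$ is its rearrangement, then

$$\int_Ef*g_h\le\int f^\star\,(1_{E^\star}*g_h)\le\int g_s\,(1_{E^\star}*g_h)=\int_{E^\star}g_{s+h}.$$

The second inequality holds because $1_{E^\star}*g_h$ is radially nonincreasing, hence a mixture of indicators of centered balls. So $f*g_h$ is $(s+h)$-spread.

Divide $[0,T]$ into steps of length $h$. In each step, apply the time-$h$ flow of $\dot m=m\times J^{-1}m$, which preserves volume, and then add the increment of $u+\nu B$. The first step produces a translate of $g_h$, so the final law is $T$-spread.

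The difference $m-u-\nu B$ solves, pathwise, a locally Lipschitz ordinary differential equation. Its solution is global because $m^T(m\times\omega)=0$. Our scheme is Euler's method for that equation up to local errors $O(h^2)$, so it converges pathwise to $m(T)$. Passing to the limit on the open ball of radius $x$ gives $\mathbb P(|m(T)|\ge x)\ge\mathbb P(|\nu B(T)|\ge x)$. Keeping two coordinates of $B$ yields the stated bound. ∎

In the sequel, a bar denotes the time average over the interval under consideration.

**Lemma 3.** *Suppose that $dm=(m\times\omega+\tau)dt+dN$ on $[0,T]$, where $|\tau|\le\tau_0$ and $N$ is a martingale with bounded diffusion coefficient. Let $\xi=Ra$ or $\xi=R^Ta$ for a fixed unit vector $a$. If $M=|m(0)|\ge1+\tau_0+4\tau_0T$, then with probability at least $1-Ce^{-cM^2/T}$ one has $M/2\le|m|\le2M$ on $[0,T]$ and*

$$\overline{|\dot\xi|^2}\le C_JM^2\Big(\sqrt{1-|\bar\xi|}+\frac1{MT}\Big),$$

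*where $C_J$ depends only on $J$.*

*Proof.* The bounds on $|m|$ follow from (2) and (5). Since $\dot\xi$ equals $R(\omega\times a)$ or $\xi\times\omega$, we have $d\dot\xi=\Xi\,dt+dN'$. Here $N'$ is a martingale with bounded diffusion coefficient, and $|\Xi|\le C_JM^2$ while $|m|\le 2M$. Integration by parts gives

$$\int_0^T|\dot\xi|^2dt=\big[(\xi-\bar\xi)^T\dot\xi\big]_0^T-\int_0^T(\xi-\bar\xi)^T\Xi\,dt-\int_0^T\xi^TdN'+\bar\xi^TN'(T).$$

By (5), the last two terms are at most $M$ in absolute value, with the stated probability. The boundary term is $O(M)$. Finally, $\overline{|\xi-\bar\xi|}\le(1-|\bar\xi|^2)^{1/2}$. ∎

### B. Power-law tails under direct vector feedback

**Theorem 1.** *Consider system (1).*

*1) Let Assumption 2 hold, and let the constant $f_0$ bound $\sum_if_i^Tb_i$ from above. For every $p\ge0$ with $p>2f_0\lambda_{\max}(J)/\eta-3$,*

$$\liminf_{T\to\infty}F_T(x)\ge cx^{-p}\qquad(x\ge1). \tag{7}$$

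*2) Consider the controller (3)–(4) with $J=jI$, three orthonormal vectors $r_i$, gains $\gamma_i=\gamma$ and $\rho_i=\rho<\gamma$, and $\sigma>0$. Put*

$$\kappa=\frac1{\gamma\sigma^2},\qquad\Lambda=1+\Big(1+\frac1\kappa\Big)\Big(\coth\kappa-\frac1\kappa\Big),\qquad p_\pm=\frac{2j\gamma^2\Lambda}{\nu^2+2\sigma^2(\gamma\mp\rho)^2}-3.$$

*Then $\limsup_T F_T(x)\le Cx^{-p}$ for $0\le p<p_-$, and (7) holds for every $p\ge 0$ with $p>p_+$. If $p_+<0$, then $F_T(x)\to1$ for every $x$.*

*Proof.* Take $\chi=C-\sum_ih_i^Tb_i$. Since $\dot b_i=b_i\times\omega$, the work of the mean torque cancels in the drift of $U$, leaving

$$A=\tfrac12\operatorname{tr}(J^{-1}\Sigma)-\mathcal P,\qquad\mathcal P=\sum_if_i^Tb_i. \tag{8}$$

Thus $A+\frac p2D\ge(3+p)\eta/(2\lambda_{\max}(J))-f_0$, and Lemma 1 proves item 1.

For item 2, we modify $\chi$ so that $\mathcal P$ is replaced by a constant. Let $X=\hat R^TR$. The process $Z$ has diffusion matrix $2\gamma^2\sigma^2I$. Its drift is $z=\gamma\sum_iXb_i\times b_i$, which depends only on $X$ because the $b_i$ form an orthonormal basis. Hence $X$ has drift $S(z)X-2\gamma^2\sigma^2X+XS(\omega)$, and

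$$\mathcal P=|z|^2-2\gamma^3\sigma^2\operatorname{tr}X,\qquad|z|^2=\gamma^2(3-\operatorname{tr}X)(1+\operatorname{tr}X).$$

For $|\omega|\ge1$, put $\mathbf e=\omega/|\omega|$ and $s=\mathbf e^TX\mathbf e$. The coefficients of $\mathbf e$ are $O(1/|\omega|)$, because $m\times\omega=0$. Up to $O(1/|\omega|)$, the drift of $\phi(s)$ is

$$\big(z^T(X\mathbf e\times\mathbf e)-2\gamma^2\sigma^2s\big)\phi'+\gamma^2\sigma^2(1-s^2)\phi''. \tag{9}$$

We average over the circle $\vartheta\mapsto X\exp(\vartheta S(\mathbf e))$. Along it, $s$ is constant, the trace is $s+(1+s)\cos(\vartheta-\vartheta_0)$ for some $\vartheta_0$, and $z$ has mean $\gamma X\mathbf e\times\mathbf e$. The means of (9) and of $\mathcal P$ are therefore

$$\mathcal G\phi=\gamma^2\sigma^2e^{-\kappa s}\big(e^{\kappa s}(1-s^2)\phi'\big)',\qquad \mathcal P_0(s)=\gamma^2\Big(\frac{(1+s)(3-s)}2+1-s^2-\frac{2s}\kappa\Big).$$

Under the probability density proportional to $e^{\kappa s}$ on $[-1,1]$, the mean of $s$ is $\coth\kappa-1/\kappa$, and the mean of $1-s^2-2s/\kappa$ is zero. Hence $\mathcal P_0$ has mean $\gamma^2\Lambda$. Define $\phi$ by

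$$\phi'(s)=\frac{e^{-\kappa s}}{\gamma^2\sigma^2(1-s^2)}\int_{-1}^se^{\kappa s'}\big(\mathcal P_0(s')-\gamma^2\Lambda\big)ds'.$$

The integral vanishes at both endpoints, so $\phi$ is smooth on $[-1,1]$. It solves $\mathcal G\phi=\mathcal P_0-\gamma^2\Lambda$. Consequently, (9) minus $\mathcal P$ equals $-\gamma^2\Lambda+G(X,\mathbf e)$, where $G$ is smooth with zero mean on each circle. The function

$$G_1(X,\mathbf e)=-\frac1{2\pi}\int_0^{2\pi}\vartheta\,G\big(X\exp(\vartheta S(\mathbf e)),\mathbf e\big)\,d\vartheta$$

has derivative $-G$ along the circle. Add $\phi(s)+G_1/|\omega|$ to $\chi$, cut off smoothly for small $|\omega|$, and adjust the constant in $\chi$. Then

$$A=\frac{\operatorname{tr}\Sigma}{2j}-\gamma^2\Lambda+O(1/|\omega|).$$

The eigenvalues of $\sum_ih_ih_i^T$ lie between $(\gamma-\rho)^2$ and $(\gamma+\rho)^2$. Those of $\Sigma$ therefore lie between $\nu^2+2\sigma^2(\gamma-\rho)^2$ and $\nu^2+2\sigma^2(\gamma+\rho)^2$. Lemma 1 now gives all three claims. ∎

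**Remark 1.** By (8), the controller removes energy at a bounded rate however fast the body spins. This causes the heavy tail. In item 2, $\Lambda$ is the mean of the increasing function $(1+s)(3-s)/2$ under the density above, so $4/3\le\Lambda\le2$. Measurement noise alone therefore destroys confinement when $\sigma^2(1-\rho/\gamma)^2>2j/3$, whatever the value of $\gamma$.

### C. A lower bound for all velocity-free controllers

**Theorem 2.** *Let $\sigma,\nu>0$ and $\varrho^2=\sum_i|r_i|^2$. For every inertia matrix, velocity-free controller, initial state and $x>0$,*

$$\mathbb P\big(|J\omega(t)|\ge x\big)\ge\exp\Big(-\frac{2\varrho x}{\sigma\nu}\Big)\qquad\text{for all }t\ge\frac{\sigma x}{\nu\varrho}.$$

*Proof.* Put $T=\sigma x/(\nu\varrho)$, and define $d\mathbb Q=\mathcal E\,d\mathbb P$ by

$$\mathcal E=\exp\Big(-\frac1\sigma\sum_i\int_{t-T}^tb_i^TdW_i-\frac{\varrho^2T}{2\sigma^2}\Big).$$

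Since $\sum_i|b_i|^2=\varrho^2$, we have $\mathbb E\,\mathcal E=1$ and $\mathbb E\,\mathcal E^2=e^{\varrho^2T/\sigma^2}$. By Girsanov's theorem, under $\mathbb Q$ the increments of $y/\sigma$ and $B$ on $[t-T,t]$ are independent Brownian motions, independent of the past at time $t-T$.

Condition on that past and on $y$ up to time $t$. Then $m(t-T)$ and $u$ are fixed, while $B$ remains Brownian on $[t-T,t]$. For the event $E=\{|m(t)|\ge x\}$, Lemma 2 gives $\mathbb Q(E)\ge e^{-x^2/(2\nu^2T)}$. By the Cauchy–Schwarz inequality,

$$\mathbb P(E)\ge\frac{\mathbb Q(E)^2}{\mathbb E\,\mathcal E^2}\ge\exp\Big(-\frac{x^2}{\nu^2T}-\frac{\varrho^2T}{\sigma^2}\Big)=\exp\Big(-\frac{2\varrho x}{\sigma\nu}\Big).\qquad∎$$

**Remark 2.** Even a noisy gyroscope, $dy_0=\omega\,dt+\sigma_0\,dW_0$, escapes this bound. Under $du=-dy_0+\sum_i\rho_ir_i\times dy_i$, the drift of $e^{c|m|^2}$ is at most $C-e^{c|m|^2}$ for small $c$. The tail then has a Gaussian upper bound.

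### D. Exponential tails using forced precession

Fix $J$ and bounds $\sigma_{\max},\nu_{\max}$. All estimates below are uniform over $\sigma\le\sigma_{\max}$, $\nu\le\nu_{\max}$ and the initial states concerned. We first build a maneuver that depends on a large *level* $x$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-Ce^{-cx}$.

Let $a_1,a_2$ be an orthonormal basis of the plane of $r_1,r_2$. For $a\in\{a_1,a_2\}$, a linear combination $y_a$ of $y_1,y_2$ has drift $R^Ta$.

Express body vectors in a right-handed principal basis, with moments $J_1,J_2,J_3$. If the smallest moment is simple, label it $J_3$. Otherwise arrange that $J_1=J_2$. Put $d_k=1/J_k-1/J_3$, and set $\zeta=\sqrt{d_2/d_1}$ in the first case and $\zeta=1$ in the second. Define

$$\lambda=\zeta d_1,\qquad A_\pm=\frac{1\pm\zeta}{2(1/J_3\pm\lambda)},\qquad\mu=m_1+\mathrm i\zeta m_2,\qquad v=Re_3,$$

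with $A_-=0$ when $\zeta=1$. In the first case $-1/J_3<\lambda<0$, and in the second $1/J_3+\lambda=1/J_1$. Thus $A_+>|A_-|$ in both.

The maneuver uses three modes.

| Mode | $du$ | Drift $\mathcal T(v)$ of $H$ |
|---|---|---|
| turn about $a$ | $e_3\times dy_a$ | $v\times a$ |
| damp at $a$ | $e_3\times(e_3\times dy_a)$ | $v\times(v\times a)$ |
| coast | $0$ | $0$ |

It also uses *kicks*. A kick of size $s$ applies the torque $x^2s\,e_3$ for time $x^{-2}$.

Let $\theta$ be the time elapsed since the end of the first kick, divided by $x$. The controller models $H/x$ by

$$dP/d\theta=\mathcal T(P/|P|), \tag{10}$$

which preserves $|P|$. The maneuver has parameters $\delta,\epsilon\in(0,1)$ and $\Theta_1>0$, and proceeds as follows.

1. Kick by $3x$.
2. Turn about $a_1$ for time $x$, then about $a_2$ for time $x$. Record the increments of $x^{-1}e_3^Ty_{a_k}$, $k=1,2$. The corresponding model record is $\int_0^\theta a_k^TP/|P|$. From a fixed finite $\epsilon$-net of the shell $2\le|P|\le4$, select the initial value whose model record is uniformly closest to the observed one. Let $\hat P$ solve (10) from that value.
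3. For $k=1$ and then $k=2$: turn about $a_k$ until $\hat P\perp a_{3-k}$, turn about $a_{3-k}$ until $\hat P$ points along $a_k$, and coast for time $x$.
4. Damp at $a_2$ for time $\Theta_1x$.
5. Kick by $-|\hat P|x$.

The maneuver *passes* if, for both $k$, the increment of $e_3^Ty_{a_k}$ over the $k$th coast is at least $(1-\delta)x$. Otherwise it *fails*. A full turn of (10) takes at most $8\pi$, so steps 2 and 3 last at most $\Theta_0x$, where $\Theta_0=4+32\pi$.

**Lemma 4.** *For every sufficiently small $\delta$, there are $\Theta_1,\epsilon,C_1,C_2$ such that the following hold for large $x$, with the norm $\|m\|=\max(|m_3|,|\mu|/\epsilon)$.*

*i) From every state, $\sup|H-H(0)|\le C_1x+N$, where $\mathbb P(N>s)\le Ce^{-cs^2/x}$.*

*ii) If $\|m(0)\|\le x$, then w.h.p. the maneuver passes and ends with $\|m\|\le x/2$.*

*iii) If $|m(0)|\ge C_2x$, then w.h.p. the maneuver fails.*

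*Proof.* Item i) follows from (2) and (5), with $C_1=7+\Theta_0+\Theta_1$.

For ii), call a process *negligible* if, for each fixed positive number, its supremum norm is below that number w.h.p. Terms of size $O(1/x)$ are negligible, and so are martingales with quadratic variation $O(1/x)$.

By i), $|m|=O(x)$ w.h.p., so the gyroscopic term contributes $O(1)$ during a kick. A kick of size $s$ thus changes $m/x$ by $se_3/x$, up to a negligible error. Put $q=|\mu|^2/x^2$. After step 1, up to negligible errors, $m_3/x\in[2,4]$ and $q\le\epsilon^2$.

We analyze steps 2–4 until one of the following conditions first fails:

$$1\le m_3/x\le5,\qquad q\le q_0,\qquad a_2^Tv\ge\tfrac12\ \text{ during step 4}. \tag{11}$$

Here $q_0$ is a small constant depending only on $J$.

*Nutation.* Let $w=(e_1+\mathrm ie_2)^TR^Ta$ and $\omega_\perp=\omega_1+\mathrm i\omega_2$. Put $g=\mathrm i,-1,0$ in the turning, damping and coasting modes, respectively. With $*$ denoting conjugation, $\mu$ has drift

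$$\mathrm i\lambda m_3\mu+\tfrac{1+\zeta}2gw+\tfrac{1-\zeta}2(gw)^*.$$

Moreover, $\dot w=-\mathrm i\omega_3w+\mathrm i(a^Tv)\omega_\perp$, and $m_3$ has drift $O(|\mu|^2)$. Define

$$\tilde\mu=\mu-\frac{\mathrm i}{m_3}\big(A_+gw-A_-(gw)^*\big).$$

The choice of $A_\pm$ cancels the forcing terms, and $\tilde\mu$ has drift

$$\mathrm i\lambda m_3\tilde\mu+\frac{a^Tv}{m_3}\big(A_+g\omega_\perp+A_-(g\omega_\perp)^*\big)+O\Big(\frac{1+|\mu|^2}{x^2}\Big).$$

The first term does not affect $|\tilde\mu|^2$, which differs from $|\mu|^2$ by $O(1)$. For the second term, note that

$$\operatorname{Re}\big[\mu^*(A_+\omega_\perp+A_-\omega_\perp^*)\big]=(A_++A_-)\frac{m_1^2}{J_1}+\zeta(A_+-A_-)\frac{m_2^2}{J_2}\ge c|\mu|^2.$$

In the time $\theta$, the last term contributes $O(q^{3/2}+1/x)$ to the drift of $|\tilde\mu|^2/x^2$. The Itô correction is $O(1/x)$, and the martingale part has quadratic variation $O(1/x)$.

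It follows that, for small $q_0$, the process $q$ differs by a negligible process from an absolutely continuous $\tilde q$ satisfying

$$\tilde q'\le C_0q\ \text{ in steps 2 and 3},\qquad\tilde q'\le-c_0q\ \text{ in step 4}.$$

The constants $C_0,c_0$ depend only on $J$. Fix $\Theta_1$ so that $e^{C_0\Theta_0-c_0\Theta_1}\le1/8$. By Gronwall's inequality, w.h.p. $q\le C\epsilon^2$ as long as (11) holds, and $q\le\epsilon^2/6$ at the end of step 4 if (11) holds until then. Here and in the next two paragraphs, the constants multiplying $\epsilon$ do not depend on $\epsilon$.

*Precession.* We have $|H-m_3v|\le C\epsilon x$, so $|v-H/|H||\le C\epsilon$. By (2), $H/x$ satisfies the integral form of (10) with error $O(\epsilon)$ plus a negligible process. Let $P$ solve (10) from a point of the shell, with the same sequence of modes. Gronwall's inequality gives, w.h.p. and for all such $P$ at once,

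$$\sup|H/x-P|\le C\big(\epsilon+|H/x-P|_{\theta=0}\big). \tag{12}$$

Some net point $P^\circ$ is within $C\epsilon$ of $H/x$ at $\theta=0$. For small $\epsilon$, the first two conditions in (11) therefore hold with a margin. The observed record is $\int_0^\theta a_k^Tv$ plus a negligible process, so it is within $C\epsilon$ of the model record of $P^\circ$.

*Identification.* The model record determines its initial value. To see this, let $L=|P|$, and let $\mathsf v_k$ be the components of $P/L$ in the basis $(a_1,a_2,a_1\times a_2)$. The record gives $\mathsf v_1$ and $\mathsf v_2$. At $\theta=1$ it also gives the one-sided derivatives

$$\mathsf v_2'(1^-)=\mathsf v_3/L,\qquad\mathsf v_2''(1^-)=-\mathsf v_2/L^2,\qquad\mathsf v_1''(1^+)=-\mathsf v_1/L^2.$$

If $(\mathsf v_1,\mathsf v_2)\ne0$ there, the last two determine $L$. Otherwise $|\mathsf v_3|=1$, and the first does. This determines $P(1)$, and hence $P(0)$.

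A continuous injection on a compact set has a uniformly continuous inverse. Thus $|\hat P(0)-P^\circ|$, and by (12) also $\sup|H/x-\hat P|$, can be made as small as desired by decreasing $\epsilon$. Fix $\epsilon$ so that

- $a_k^Tv\ge1-\delta/2$ in the $k$th coast;
- $a_2^Tv\ge3/4$ in step 4, where $\hat P$ is constant;
- $\big|m_3/x-|\hat P|\big|\le1/4$ throughout steps 2–4.

Then w.h.p. (11) never fails and the maneuver passes. Step 5 leaves $|m_3|\le x/2$ and $|\mu|\le\epsilon x/2$, which proves ii).

For iii), take $C_2=4(C_1+1)$ and put $M=|m(0)|$. By i), $\sup|H-H(0)|\le M/4$ w.h.p. Also w.h.p., the measurement noise averaged over each coast is at most $\delta$. A pass then implies $a_k^T\bar v\ge1-2\delta$ on the $k$th coast, so $\overline{|v-a_k|}\le2\sqrt\delta$.

Since $e_3$ is a principal axis, $|H\times v|=|m\times e_3|\le\lambda_{\max}(J)|\dot v|$. Lemma 3 gives, w.h.p.,

$$\overline{|H\times a_k|}\le C_J'M(\delta^{1/4}+1/x)\le M/4$$

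for small $\delta$ and large $x$, where $C_J'$ depends only on $J$. Hence $|H(0)\times a_k|\le M/2$ for both $k$. This contradicts $\sum_k|H(0)\times a_k|^2\ge M^2$. ∎

We can now state the result that matches Theorem 2.

**Theorem 3.** *Let $J$, the vectors $r_i$, the gains in (4), and bounds $\sigma_{\max},\nu_{\max},\Omega_0$ be given. There is a velocity-free controller with the following properties.*

*1) There are $c,C,\beta>0$ such that, for all $\sigma\le\sigma_{\max}$, $\nu\le\nu_{\max}$, initial states and $t\ge0$,*

$$\mathbb E\,e^{c|\omega(t)|}\le C\big(1+e^{C|\omega(0)|-\beta t}\big).$$

*2) If $\sigma=\nu=0$, every solution coincides after a finite time with a solution of the original loop (1), (3), (4). If $|\omega(0)|\le\Omega_0$, it does so from time zero.*

*Proof.* Fix $c_*,C_*$ with $c_*\|m\|\le|m|\le C_*\|m\|$. A superscript $+$ denotes the value at the end of a stage.

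*Rounds.* Choose an integer $l$ with $(C_2+C_1+1)2^{-l}\le c_*/2$. A *round at level $x$* performs maneuvers at levels $x,x/2,\dots,2^{-l}x$ and returns the verdict of the last one. By Lemma 4:

- (a) During a round, $|m|$ changes by at most $2C_1x+N$, where $\mathbb P(N>s)\le Ce^{-cs^2/x}$.
- (b) If $\|m\|\le x$ initially, the round passes w.h.p.
- (c) From any state, w.h.p. the round either fails or ends with $\|m^+\|\le x/2$.

For (c), condition on the start of the last maneuver. Apply item iii) if $|m|\ge C_22^{-l}x$ there, and item i) otherwise.

*Supervisor.* Time is divided into stages, each of which is a round or a *nominal stage*. A nominal stage runs (3)–(4) for time $T_0$. It raises an *alarm* if the increment of $y_{a_1}$ or of $y_{a_2}$ has norm less than $(1-\delta)T_0$. The first stage is nominal, and $\hat R$ is frozen during rounds. The transitions are as follows.

| Outcome | Next stage |
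|---|---|
| no alarm | nominal |
| alarm | round at level $x_1$ |
| failure at level $x$ | round at level $\Gamma x$ |
| pass at level $x>x_0$ | round at level $x/2$ |
| pass at level $x_0$ | nominal |

Both $\Gamma$ and $x_1/x_0$ are positive powers of two. Take $c_*(\Gamma-1)/2\ge2C_1+2$ and $K=\max(1,2(\Gamma+1)/c_*)$. We will choose $x_0\ge 1$, $T_0$ and $x_1$ in that order. At the start of a stage, define

$$\Phi=\begin{cases}K\max(|m|-C_*x_0,0)&\text{for a nominal stage},\\ x&\text{for a round at level }x\text{ with }\|m\|\le x,\\ K(|m|-c_*x/2)&\text{for a round at level }x\text{ with }\|m\|>x.\end{cases}$$

In the third case, $\Phi\ge(\Gamma+1)x$ and $\Phi\ge K|m|/2$.

*Drift in a round.* W.h.p., $N\le x$ and the conclusions of (b) and (c) hold. On this event,

$$\Phi^+\le\Phi-x/2. \tag{13}$$

Indeed, a pass gives $\Phi^+\le x/2$, while $\Phi\geq x$. A failure can occur only from the third case. It gives either $\Phi^+=\Gamma x\le\Phi-x$, or

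$$\Phi^+-\Phi\le K\big(2C_1+1-c_*(\Gamma-1)/2\big)x\le-x.$$

On every outcome, $\Phi^+\le\Gamma x+K|m^+|\le\Phi+Cx+KN$. For $\alpha\le1$, the Cauchy–Schwarz inequality therefore gives

$$\mathbb E\,e^{\alpha(\Phi^+-\Phi)}\le e^{-\alpha x/2}+Ce^{-cx+C\alpha x},$$

with constants independent of $x_0$. Fix a small $\alpha$ and then a large $x_0$ so that, for $x\ge x_0$,

$$\mathbb E\,e^{\alpha(\Phi^+-\Phi)}\le e^{-\alpha x/4}. \tag{14}$$

By Jensen's inequality, (14) remains true when $\alpha$ is decreased. We also take $x_0$ so large that the event used for (13) has positive probability.

*Drift in a nominal stage.* Without noise, (8) gives $A=-|\dot Z|^2\le0$ for the original controller. Hence there is $\Omega_*$ bounding $|\omega|$ along all its noise-free solutions that start with $|\omega|\le\Omega_0$ or $\|m\|\le x_0$. Set $T_0=\delta/\Omega_*$. These solutions never raise an alarm, since $R^Ta_k$ moves by at most $\delta$ in a stage.

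Now allow noise, and let $M=|m|$ be large at the start of the stage. For $\xi_k=R^Ta_k$, we have $\sum_k|\dot\xi_k|^2\ge|\omega|^2$. On the event of Lemma 3, if both $|\bar\xi_k|\ge1-2\delta$, then

$$\frac{M^2}{4\lambda_{\max}(J)^2}\le2C_JM^2\Big(\sqrt{2\delta}+\frac1{MT_0}\Big).$$

This is impossible for large $M$, provided $\delta$ was chosen small enough in terms of $J$. So an alarm occurs on that event whenever both averaged measurement noises have norm at most $\delta$. The latter has probability at least some $2p_0>0$, uniformly in $\sigma\le\sigma_{\max}$. For large $M$, the alarm probability is thus at least $p_0$.

The variable $\Delta=\big||m^+|-|m|\big|$ has exponential moments bounded uniformly in the state. For $M$ large in terms of $x_1$,

$$\Phi^+-\Phi\le K\Delta-K(c_*x_1/2-C_*x_0)\,1_{\rm alarm}.$$

Choose $x_1$ so that the right side has mean at most $-1$. Its exponential moment is then at most $1-\alpha+C\alpha^2$. Assign level $1$ to nominal stages, and decrease $\alpha$. Then (14) holds for all nominal stages with $|m|$ above a fixed threshold. Below that threshold, $\mathbb E\,e^{\alpha\Phi^+}\le C$.

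*Continuous time.* Let stage $k$ start at time $t_k$, with level $\ell_k$ and value $\Phi_k$. Its duration is bounded below by a positive constant and above by $C\ell_k$. Choose $\beta>0$ with $\beta(t_{k+1}-t_k)\le\alpha\ell_k/8$. Fix $t$, and put

$$Y_k=e^{\beta t_k+\alpha\Phi_k}1_{\{t_k\le t\}}.$$

The drift estimates give

$$\mathbb E\,Y_{k+1}\le e^{-\alpha/8}\,\mathbb E\,Y_k+C\,\mathbb E\big[e^{\beta t_k}1_{\{t_k\le t\}}\big].$$

Summing, and using the lower bound on durations, yields $\sum_k\mathbb E\,Y_k\le C(Y_0+e^{\beta t})$.

At the start of any stage, $\ell_k\le\Phi_k+1$ and $|m|\le C(\Phi_k+1)$. By (2) and (5), for small $c$, the conditional expectation of $\sup e^{c|m|}$ over that stage is at most $Ce^{\alpha\Phi_k/2}$. If $t$ belongs to stage $k$, then also $1\le Ce^{\beta(t_k-t)+\alpha\Phi_k/2}$. Therefore

$$\mathbb E\,e^{c|m(t)|}\le Ce^{-\beta t}\sum_k\mathbb E\,Y_k\le C(1+Y_0e^{-\beta t}),$$

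which proves item 1.

Finally, let $\sigma=\nu=0$. The loop is deterministic, so the event used for (13) always occurs. Since $\Phi\ge0$, any sequence of rounds is finite. It ends with a pass at level $x_0$ and $\|m\|\le x_0/2$, after which no alarm occurs. No alarm occurs at all if $|\omega(0)|\le\Omega_0$. This proves item 2. ∎

## V. Numerical Illustration

We evaluate the formulas of Theorem 1, item 2, with the gains $\gamma=10$ and $\rho=0.5$ used in [1]. We take $J=I$, three orthonormal vectors and $\nu=0$. The entries are rounded values of the formulas, not simulation results.

| $\sigma^2$ | $\Lambda$ | $p_-$ | $p_+$ |
|---|---|---|---|
| 0.1 | 1.626 | 11.7 | 15.0 |
| 0.25 | 1.462 | 2.3 | 3.5 |
| 1 | 1.366 |$-1.8$ | $-1.5$ |

At $\sigma^2=0.25$, the time-averaged fourth moment of $\omega$ diverges. At $\sigma^2=1$, the expected fraction of time spent below any fixed speed tends to zero. Theorem 3, applied with $\sigma_{\max}=1$, gives a single controller with a bounded exponential moment in all three cases.

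## VI. Concluding discussion

With both measurement and torque noise, the best tail available without a gyroscope is exponential. The controller of [1] has at best a power-law tail, and no redesign within Assumption 2 changes this. For weak noise the exponent in item 2 of Theorem 1 is large, so the difference then concerns rare events.

Theorems 2 and 3 determine the optimal order $e^{-\Theta(x)}$, but not the constant in the exponent. Theorem 3 bounds the angular velocity and makes no claim about pointing accuracy under noise. Its supervisor also uses the inertia matrix and large axial kicks, neither of which the original controller needs. We leave open whether an exponential tail can be attained without them.

## References

[1] A. Tayebi, A. Roberts and A. Benallegue, "Inertial measurements based velocity-free attitude stabilization," arXiv:1203.1526, 2012.

[2] F. Lizarralde and J. T. Wen, "Attitude control without angular velocity measurement: a passivity approach," *IEEE Trans. Automat. Control*, vol. 41, 1996.

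[3] L. Benziane, A. Benallegue, Y. Chitour and A. Tayebi, "Inertial vector based attitude stabilization of rigid body without angular velocity measurements," arXiv:1501.04767, 2015.

[4] S. Berkane and A. Tayebi, "Construction of synergistic potential functions on SO(3) with application to velocity-free hybrid attitude stabilization," arXiv:1502.07386, 2015.

[5] M. Afshari, M. Boughellaba and A. Tayebi, "Velocity-free attitude synchronization using vector measurements," arXiv:2609.14752, 2026.

[6] H. A. Hashim, L. J. Brown and K. McIsaac, "Nonlinear stochastic attitude filters on the special orthogonal group 3: Ito and Stratonovich," arXiv:1810.03130, 2018.

[7] A. Arnaudon, A. L. De Castro and D. D. Holm, "Noise and dissipation in rigid body motion," arXiv:1606.06308, 2016.

[8] J. Lamperti, "Criteria for the recurrence or transience of stochastic process. I," *J. Math. Anal. Appl.*, vol. 1, 1960.

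[9] E. Lutz, "Power-law tail distributions and nonergodicity," *Phys. Rev. Lett.*, vol. 93, 2004.

[10] M. Hairer, "How hot can a heat bath get?" *Commun. Math. Phys.*, vol. 292, 2009.

[11] E. Hess-Childs, R. Raquépas and K. Rowan, "Divergence-free drifts decrease concentration," preprint, 2025.

[12] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[13] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Automat. Control*, vol. 45, 2000.

[14] S. Yüksel and S. P. Meyn, "Random-time, state-dependent stochastic drift for Markov chains and application to stochastic stabilization over erasure channels," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[15] P. C. Hughes, *Spacecraft Attitude Dynamics*, Wiley, 1986.

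[16] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., American Mathematical Society, 2001.
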